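# The Threshold for Common Belief in a Logic of Gossips

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three or more agents who communicate by private two-party calls never gain common knowledge. We determine how close they can come, measured by common $p$-belief with the inner-measure semantics for asynchronous systems. Let $\theta(G)$ be the reciprocal of the fractional number of calls needed to cover a group $G$. It equals $2/|G|$ when the calls are all pairs of agents. For $p>\theta(G)$, no system based on private calls makes an initially false fact common $p$-belief in $G$.

Our main result is a converse. If the two-party calls form a 2-connected graph, then for every $p<\theta(G)$ some commonly known protocol with private coins terminates, under every scheduler, with common $p$-belief that everybody is familiar with all secrets. Its calls carry nothing but the secrets.

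On the complete graph with at least nine agents, the level $2/|G|$ itself is attained with linearly many calls. Two-connectivity cannot be dropped: on the path with four agents the threshold is $\sqrt2-1$ instead of $1/2$. Finally, uniformly random calls among many agents reach the level $(1-\varepsilon)/|G|$ in nearly linear expected time, but need at least quadratic expected time for $(1+\varepsilon)/|G|$.

## 1 Introduction

Common $p$-belief, introduced by Monderer and Samet [15], is the standard quantitative weakening of common knowledge. It replaces knowledge by belief with probability at least $p$, and it governs joint actions that are worthwhile only if all participants are sufficiently likely to take part. Its counterpart for distributed systems was developed by Fagin and Halpern [9] and by Halpern and Tuttle [12].

Timing is an obstacle to both notions. Halpern and Moses [11] showed that common knowledge can only be gained by all agents simultaneously. Morris [16, 17] found a related obstacle to probabilistic coordination: players who switch one at a time cannot all be likely to switch last. For further negative results see [18, 19]. Gonczarowski and Moses [10] avoid the problem by changing the definition of common knowledge.

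In gossiping, each agent holds a secret, and the participants of a call share the secrets they are familiar with. The other agents do not notice the call. Working in the logic of [1], Apt and Wojtczak [2] discovered a sharp divide. Two agents can gain common knowledge, whereas three or more commonly know only the valid formulas. Later work on this logic and its variants [3, 6, 7] concerns axiomatization, decidability and the limits of higher-order knowledge.

We ask how much of common knowledge remains within reach of a larger group. The answer is a number. Choose a call at random so as to maximize the smallest probability that a given member of $G$ takes part in it, and let $\theta(G)$ be this maximum. We prove the following.

* No initially false fact becomes common $p$-belief in $G$ for $p>\theta(G)$, whatever the agents tell each other during their calls (Theorem 6).
* On every 2-connected network, with or without additional conference calls, every level $p<\theta(G)$ is attained by a terminating protocol under every scheduler (Theorem 14). So with two-party calls among all agents the threshold is $1$ for two agents, $2/3$ for three and $1/2$ for four.
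* On the complete graph the level $2/|G|$ is attained exactly, with at most $8n$ calls among $n$ agents, provided $n\ge9$ or some agent is outside $G$ (Theorem 15).
* On the path with four agents the threshold is $\sqrt2-1$, which is smaller than $\theta$ (Theorem 16).
* For uniformly random calls among many agents, the expected waiting time jumps from nearly linear to at least quadratic at $p=1/|G|$ (Theorem 17).

Our protocols are commonly known, and they are more general than the guarded programs of [1]: an agent may use private coins and everything he has observed. Only secrets are exchanged, though the pattern of calls can serve as a signal.

The upper bound is a short adaptation of Morris's counting idea. The substance of the paper is the converse, for which we know of no precedent without a mediator or a cooperative scheduler. An agent can count his own calls. If he is the first who could possibly adopt the belief, then he knows that he is not the last, and a backward induction seems to destroy every protocol. We close this induction into a loop, using the very observation behind the impossibility result of [2], namely that every call is missed by some member of the group.

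Two ingredients are borrowed. The random delay in Section 5.2 resembles the random shifts of Jakobsen, Sørensen and Conitzer [13], with geometric weights as in [14, 18]. Section 5.4 uses standard techniques of private computation [4, 5, 8].

## 2 Syntax

Fix a set $\mathsf A$ of $n\ge3$ ***agents***, each holding his own ***secret***. The secret of $a$ is written $A$, that of $b$ is written $B$, and so on.

A ***network*** is a family of subsets of $\mathsf A$, each of size at least two. Its elements are the ***calls***. The network is ***2-connected*** if the graph formed by its two-agent calls is connected and remains so after the deletion of any one agent. The ***complete graph*** is the network of all pairs.

We use the formulas
$$\phi::=F_aS\mid\neg\phi\mid\phi\wedge\phi\mid B_a^p\phi\mid C_G^p\phi ,$$
where $S$ is a secret, $0<p\le1$ and $\emptyset\ne G\subseteq\mathsf A$. The three kinds of statements mean that $a$ is familiar with $S$, that $a$ believes $\phi$ with probability at least $p$, and that $\phi$ is common $p$-belief in $G$. An agent familiar with all secrets is an ***expert***. The formula $\mathit{Exp}$ says that all agents in $\mathsf A$ are experts. Throughout, $g=|G|$.

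For a probability distribution $\mu$ on the calls put $\mu_a=\sum_{\mathsf c\ni a}\mu(\mathsf c)$, and define
$$\theta(G)=\max_\mu\ \min_{a\in G}\ \mu_a .$$
Equivalently, $1/\theta(G)$ is the fractional edge cover number of $G$ in the hypergraph of calls. We have $\theta(G)=1$ exactly when $G$ is contained in a call. If all sets of between $2$ and $k$ agents are calls, then $\theta(G)=\min(1,k/g)$. On a ring, $\theta(\mathsf A)=2/n$.

## 3 Semantics

Initially each agent is familiar only with his own secret. After a call, each participant is familiar with all secrets that any participant was familiar with before it.

**Definition 1.** A ***run*** is an initial state followed by a finite or infinite sequence of events. Each event is a call, possibly with additional data. There are countably many initial states and events.

A ***system*** consists of a probability distribution on runs and an assignment of views. Its ***points*** are the finite prefixes of positive probability, and the ***time*** of a point is its number of events. The ***view*** of agent $a$ at a point is a list whose first entry is determined by the initial state. Each event whose call contains $a$ appends one record to this list. Other events leave it unchanged. □

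For a view $v$ of $a$, we write $\Pr(\cdot\mid v)$ for the probability conditional on the run passing through a point at which $a$ has the view $v$.

**Definition 2.** Let $Y$ be a set of points. The set $\mathbf B_a^p(Y)$ consists of the points at which the view $v$ of $a$ satisfies
$$\Pr(\text{all points of the run at which $a$ has the view $v$ lie in }Y\mid v)\ge p .$$
Write $\|\phi\|$ for the set of points at which $\phi$ holds. Atomic formulas and Boolean connectives have the obvious meaning, and $\|B_a^p\phi\|=\mathbf B_a^p(\|\phi\|)$. Further, $\|C_G^p\phi\|$ is the largest set $X$ such that
$$X\subseteq\bigcap_{a\in G}\mathbf B_a^p(X\cap\|\phi\|).$$
By monotonicity this set exists, and for it the inclusion is an equality. □

This is the inner-measure semantics of [9, 12]. An agent does not know how many calls have taken place since his last one, and he assumes the least favourable moment.

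**Example 3.** In the ***uniform system*** the network is the complete graph, there is one initial state, and the calls are chosen independently and uniformly forever. The record of a call consists of the call and the resulting set of secrets. The points are then all call sequences, and two of them give $a$ the same view exactly when they are indistinguishable for $a$ in the sense of [2]. Since each point has positive probability, $B_a^1$ and $C_G^1$ are the operators $K_a$ and $C_G$ of that paper. □

**Definition 4.** In a ***protocol*** each agent has a private ***seed***, which is the first entry of his view. The seeds are independent and finitely valued. The record of a call consists of the call, its caller and the resulting set of secrets. A program for agent $a$ assigns to each of his views the set of calls containing $a$ that he is willing to make as the caller.

Whenever some agent is willing to make a call, a ***scheduler*** selects one such agent and call. The choice may depend on the seeds and the history, and may be random. A protocol and a scheduler determine a system.

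The protocol ***attains the level $p$*** for $G$ if, under every scheduler, all runs are finite and $C_G^p\mathit{Exp}$ holds at their last points. The ***threshold*** of $G$ is the supremum of the attainable levels. □

All protocols we construct are ***sequential***, meaning that the scheduler never has more than one option.

## 4 General considerations

Fix a system and a formula $C_G^p\phi$. Put $X=\|C_G^p\phi\|$ and $X_a=\mathbf B_a^p(X\cap\|\phi\|)$, so that $X=\bigcap_{a\in G}X_a$. Let $\tau$ and $T_a$ be the first times at which the run is in $X$ and in $X_a$, respectively, or $\infty$ if there is no such time. Clearly $T_a\le\tau$.

**Lemma 5 (Last Call).** *Suppose that $X$ contains no point of time $0$, and let $a\in G$.*

1. *If $a$ has the view $v$ at time $T_a$ in some run, then $\Pr(T_a=\tau\mid v)\ge p$.*
2. *$\Pr(T_a=\tau<\infty)\ge p\Pr(\tau<\infty)$. Whenever $T_a=\tau<\infty$, agent $a$ takes part in the $\tau$-th call.*

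*Proof.* Membership in $X_a$ depends only on the view of $a$, and his earlier views are the prefixes of his current one. So in every run through $v$, the time $T_a$ is the first time at which he has the view $v$. With conditional probability at least $p$ this point lies in $X$, and then $\tau=T_a$. This proves (1).

Summing over these views gives $\Pr(T_a=\tau<\infty)\ge p\Pr(T_a<\infty)\ge p\Pr(\tau<\infty)$. Finally, $\tau\ge1$, so $T_a=\tau$ implies that the $\tau$-th event changed the view of $a$. □

**Theorem 6 (Upper Bound).** *Let $p>\theta(G)$. In every system, if $C_G^p\phi$ is false at all points of time $0$, then it is false at all points. This applies in particular when $\phi$ is false at all points of time $0$.*

*Proof.* Otherwise $\Pr(\tau<\infty)>0$. Let $\mu$ be the distribution of the $\tau$-th call given $\tau<\infty$. By Lemma 5, $\mu_a\ge p$ for all $a\in G$, which contradicts $p>\theta(G)$.

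For the last claim, a point of time $0$ can lie in $\mathbf B_a^p(Y)$ only if $Y$ contains some point of time $0$. □

All our positive results use the following criterion.

**Lemma 7 (Ripeness).** *For each $a\in G$ fix a set of views, called **ripe**, that is closed under extension. Let $Z$ be the set of points at which $\mathit{Exp}$ holds and all members of $G$ have ripe views. Suppose that every ripe view $v$ of every $a\in G$ satisfies*
$$\Pr(\text{the first point at which $a$ has the view $v$ lies in }Z\mid v)\ge p .$$
*Then $C_G^p\mathit{Exp}$ holds throughout $Z$.*

*Proof.* A run that enters $Z$ stays there. Hence $Z\subseteq\mathbf B_a^p(Z)=\mathbf B_a^p(Z\cap\|\mathit{Exp}\|)$ for all $a\in G$. □

One may read "ripe" as "committed to a joint action". The condition then says that every committed agent considers it likely enough that all the others are committed too.

**Example 8.** Suppose that three experts make the calls $ab$, $bc$, $ca$ in a uniformly random order, and that each becomes ripe at his second call. Each of them then assigns probability $2/3$ to this call being the last one. The difficulty is to produce such an order. A scheduler need not cooperate, and an agent who chooses the order knows his own place in it. □

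## 5 Attainability issues

In this section the network is 2-connected and $0<p<\theta$, where $\theta=\theta(G)$. If $G$ is contained in a call, then a fixed sequence of calls that makes everybody an expert and ends with that call attains the level $1$. So we assume that $G$ is not contained in any call.

By increasing $p$ we may assume that it is rational. Fix a rational distribution $\mu$ with $\mu_a\ge\theta$ for all $a\in G$, and let $\mu_{\min}$ be its least positive value.

### 5.1 Walks, cards and deals

A ***step*** consists of a call and two different members of it, the *caller* and the *receiver*. We think of the caller as passing a baton to the receiver. A ***walk*** is a finite sequence of steps in which the receiver of each step is the caller of the next. It is *closed* if the baton returns to the first caller. We write $W|a$ for the list of steps of $W$ whose calls contain $a$.

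A ***card*** for $a$ consists of a list of steps, his ***script***, and, if $a\in G$, one distinguished position in the script, his ***mark***. Fix an agent $o$. A ***deal*** consists of a walk $W$ starting at $o$ and a card for each agent $a$, such that:

* the script of $a$ is $W|a$, or an extension of $W|a$ in whose first additional step $a$ is not the caller;
* the mark of $a$, if he has one, lies within $W|a$.

An agent *plays* his card as follows. After $k$ calls, he is willing to make the call in step $k+1$ of his script if and only if he is its caller. If all agents play the cards of a deal, then they execute exactly $W$, sequentially. Indeed, the caller of any step other than the first takes part in the preceding step, so he becomes willing just when that step has been made.

An agent will become ripe at his mark. He is ***last*** in a deal if no marked step comes after his own in $W$.

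A ***state*** of $a\in G$ is a card for $a$ together with a position $k$ in its script, at or after the mark. A deal ***visits*** this state if it gives $a$ that card and $W|a$ has at least $k$ steps. It ***confirms*** the state if, in addition, no marked step comes after the $k$-th step of $a$ in $W$.

A ***family*** is a finite collection of deals with nonnegative rational weights. Its ***balance*** at a state is
$$(\text{weight of the deals that confirm it})-p\cdot(\text{weight of the deals that visit it}).$$
Balances add when families are added. A deal of weight $w$ contributes $(1-p)w$ at each visited state of a last agent, and at least $-pw$ at any other visited state.

We shall construct a nonzero family with no negative balance, and then show how the agents can draw a deal from it.

### 5.2 Ladders

By 2-connectivity, for any two different agents $x$ and $u$ there is a nonempty closed walk from $u$ that uses exactly the calls not containing $x$. Fix one for each $x$ and $u$, and call it an ***$x$-tour***. Let $\ell$ bound the lengths of these tours, and put $E=1+(n+1)n\ell$.

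Choose a rational $\lambda>1$ with
$$(1-p)\theta\ge\lambda p(1-\theta). \tag{1}$$
This is possible since $p<\theta$. The integer $L\ge n+2$ will be chosen later. Neither $E$ nor $\lambda$ depends on it.

A walk from $o$ is ***long*** if it is presented as $PQ^LU$, where $|P|\le1$, $|U|\le E+1$, and $Q$ is a closed walk of length at most $n\ell$ that uses every call. The copies of $Q$ are its ***rounds***. The first $n+1$ rounds lie within the first $E$ steps.

A state of $a$ is ***early*** if, for some long walk $W$, its script is $W|a$, its mark lies in round $n$, and its position lies in round $n$ or $n+1$. There are finitely many long walks, and hence finitely many early states.

**Lemma 9 (Ladder).** *For every long walk $W$ there is a family $\Lambda(W)$ with the following properties.*

1. *All states with a negative balance are early, and the absolute values of these balances sum to at most $nE\lambda^{n+1-L}$.*
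2. *Each $a\in G$ has a card with script $W|a$ and mark in round $L$, all of whose states have balance at least $(1-p)\mu_{\min}$. We fix one and call it his **top card**.*

*Proof.* For each call $\mathsf c$ select one step of $Q$ that uses it, the $\mathsf c$-step. For $r=n,\dots,L-1$ we define a random deal of *level $r$*. Its walk is $W$, and each agent $a$ has the script $W|a$. Draw a call $\mathsf c$ from $\mu$. The members of $G\cap\mathsf c$ are marked at the $\mathsf c$-step of round $r+1$. Every other $a\in G$ is marked at the $\mathsf d$-step of round $r$, where $\mathsf d$ is drawn from $\mu$ conditioned on containing $a$.

The family $\Lambda(W)$ consists of the outcomes of all levels, with the probabilities at level $r$ multiplied by $\lambda^{r+1-L}$.

Consider the card of $a$ marked at the $\mathsf c$-step of round $s$, where $n<s\le L$. Level $s-1$ gives him this card with weight $\lambda^{s-L}\mu(\mathsf c)$, and he is last in those deals. If $s<L$, level $s$ gives it to him with weight $\lambda^{s+1-L}(1-\mu_a)\mu(\mathsf c)/\mu_a$. So the balance at each state of this card is at least
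$$\lambda^{s-L}\mu(\mathsf c)\Big((1-p)-\lambda p\,\frac{1-\mu_a}{\mu_a}\Big).$$
This is nonnegative by (1), since $\mu_a\ge\theta$. For $s=L$ the balance is $(1-p)\mu(\mathsf c)$, which proves the second property.

Cards marked in round $n$ occur only at level $n$, whose total weight is $\lambda^{n+1-L}$. A deal of this level confirms every visited state positioned after round $n+1$. It visits at most $nE$ states positioned before the end of that round. This proves the first property. □

### 5.3 Repairing the early states

The deficit of a ladder is tiny, but the backward induction would start from it. To remove it, we add runs in which an agent in an early state really is last, because a great deal has happened without his noticing.

**Lemma 10 (Repair).** *If $L$ is large enough, then for every early state $\xi$ there are a family $F_\xi$ and rationals $d(\xi,\eta)\ge0$, indexed by the early states $\eta$, such that $\sum_\eta d(\xi,\eta)\le\frac12$ and*

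* *the balance of $F_\xi$ at $\xi$ is at least $1-d(\xi,\xi)$;*
* *its balance at any other early state $\eta$ is at least $-d(\xi,\eta)$;*
* *its balance at all remaining states is nonnegative.*

*Proof.* Let $\xi$ be a state of $a$ with position $k$, and let $W$ be a long walk witnessing that it is early.

*The walks.* Let $V$ be the prefix of $W$ that ends with the $k$-th step of $a$, extended by one more step if $a$ is the receiver of that step. Then $|V|\le E+1$, and $a$ does not hold the baton at the end of $V$. Write $V=P'U'$, where $P'$ is empty if $a\ne o$ and is the first step otherwise. After $P'$ the baton is not with $a$.

Consider the sequences $\alpha$ of distinct members of $G$ that begin with $a$. We define closed walks $Q_\alpha$ by induction.

* $Q_{(a)}$ is the $a$-tour from the agent who holds the baton after $P'$.
* $Q_{\alpha y}$ arises from $Q_\alpha$ by inserting a $y$-tour at some moment when the baton is not with $y$. Such a moment exists because every step moves the baton.

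Then $|Q_\alpha|\le n\ell$, and $Q_\alpha$ uses every call that misses some member of $\alpha$. Put $W_\alpha=P'Q_\alpha^LU'$. An agent takes no part in his own tour, so
$$W_{(a)}|a=V|a\qquad\text{and}\qquad W_{\alpha y}|y=W_\alpha|y. \tag{2}$$

Call $\alpha$ *small* if some call contains all its members. The sequence $(a)$ is small, and every small sequence has length at most $g-1\le n-1$. If $\alpha$ is not small, then $Q_\alpha$ uses every call, so $W_\alpha$ is long.

For each small $\alpha$ select a step $t(\alpha)$ in round $n+1-|\alpha|$ of $W$ whose call contains all members of $\alpha$. For $\alpha=(a)$ take the step marked in $\xi$. These steps lie in rounds $2$ to $n$ and not after the mark of $\xi$, so they all belong to $U'$. Moreover, $t(\alpha y)$ precedes $t(\alpha)$ whenever $\alpha y$ is small.

*The deals.* For each small $\alpha$ we define a deal $D_\alpha$ with walk $W_\alpha$. Each agent $b$ has the script $W_\alpha|b$, except that in $D_{(a)}$ agent $a$ has the script $W|a$. This exception is permitted by (2), since $a$ does not hold the baton at the end of $V$. The marks are as follows.

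* The members of $\alpha$ are marked at $t(\alpha)$.
* If $y\in G\setminus\alpha$ and $\alpha y$ is small, then $y$ is marked at $t(\alpha y)$.
* If $y\in G\setminus\alpha$ and $\alpha y$ is not small, then $y$ receives his top card of $\Lambda(W_{\alpha y})$. By (2) it has the right script, and in $W_\alpha$ its mark lies in the last copy of $Q_\alpha$, before $U'$.

Thus all members of $\alpha$ are last in $D_\alpha$.

*The weights.* Put $w_\alpha=(1-p)^{-|\alpha|}$. The family $F_\xi$ consists of

* the deal $D_\alpha$ with weight $w_\alpha$, for each small $\alpha$;
* the family $\Lambda(W_{\alpha y})$ multiplied by $w_{\alpha y}/\mu_{\min}$, whenever $\alpha$ is small and $\alpha y$ is not.

The deal $D_{(a)}$ visits $\xi$ and contributes $(1-p)w_{(a)}=1$ there.

A deal $D_\alpha$ contributes negatively only at states of the cards it gives to agents $y\notin\alpha$, and there it contributes at least $-pw_\alpha$. Each pair $(\alpha,y)$ has its own compensation. If $\alpha y$ is small, then by (2) the deal $D_{\alpha y}$ gives $y$ the same card and visits all its states, and $y$ is last in it. So it contributes $(1-p)w_{\alpha y}=w_\alpha$ at each of them. If $\alpha y$ is not small, the ladder contributes at least the same amount by Lemma 9(2).

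The only uncompensated terms are the negative balances of the ladders. Let $d(\xi,\eta)$ be the sum of their absolute values at $\eta$. There are at most $n^n$ ladders, so by Lemma 9(1)
$$\sum_\eta d(\xi,\eta)\le n^n(1-p)^{-n}\mu_{\min}^{-1}\,nE\,\lambda^{n+1-L}.$$
The right side does not depend on $\xi$, and it is at most $\frac12$ for large $L$. □

**Example 11.** Take a triangle with $G=\{a,b,c\}$. To repair a state of $a$, we insert many $bc$ calls, which $a$ does not see. This run is unusual for $b$, so we add a likelier one with many $ac$ calls as well, in which $a$ and $b$ ripen together and last. That run is unusual for $c$, so we insert many $ab$ calls too. Now the walk is long, and $c$ finds himself at the top of a ladder. The other branch, with $b$ and $c$ interchanged, is treated in the same way. □

Repairs create new deficits, but only at early states and of at most half the size. So the process converges.

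**Lemma 12 (Balance).** *There is a nonzero family with no negative balance.*

*Proof.* Long walks exist: the construction of $Q_\alpha$, applied to an enumeration of $G$ that does not begin with $o$, gives a suitable closed walk from $o$. So early states exist.

Fix $L$ as in Lemma 10, and regard $d$ as a square matrix indexed by the early states. Its row sums are at most $\frac12$. Hence the row vector
$$u=\mathbf 1(I-d)^{-1}=\sum_{i\ge0}\mathbf 1d^{\,i}$$
is rational and positive. The family $\sum_\xi u_\xi F_\xi$ has balance at least $(u-ud)_\eta=1$ at each early state $\eta$, and nonnegative balance elsewhere. □

### 5.4 Dealing the cards

It remains to draw a deal so that each agent learns only his own card.

**Lemma 13 (Dealing).** *Given a list of deals indexed by $\mathbb Z_M$, there is a sequential protocol that makes everybody an expert, leaves the baton with $o$, and selects a uniformly random index $J$ with the following property. The final view of each agent determines his card in deal $J$, and given this view, $J$ is uniform among the indices that give him this card.*

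*Proof.* A fixed walk first makes everybody an expert. From then on the exchanged secrets carry no information.

An agent $x$ can send a natural number $z$ to a neighbour $y$ as follows. He calls $y$ exactly $z$ times, and each time $y$ calls back. Then $x$ passes the baton to $y$ along a fixed path that avoids the edge $xy$. Such a path exists by 2-connectivity. Agent $y$ learns $z$ and recognizes the end of the transmission. What the other agents see does not depend on $z$.

Any two agents are joined by two internally disjoint paths. To send an element $z$ of a finite cyclic group, the sender draws a fresh uniform $\rho$ and forwards $\rho$ along one path and $z-\rho$ along the other. Every other agent sees at most one uniform, independent element. So we have private channels. The transmissions below take place in a fixed order, and between them the baton follows fixed routes.

Encode the cards by elements of some $\mathbb Z_R$, and let $s_a(i)$ be the card of $a$ in deal $i$. Choose three different agents $x,y,z$. All draws below are uniform and independent.

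1. Agent $x$ draws $r\in\mathbb Z_M$ and a table $k_{a,i}\in\mathbb Z_R$. He sends $k$ to $y$, and the table $t_{a,i}=s_a(i+r)+k_{a,i}$ to $z$.
2. Agent $y$ draws $j\in\mathbb Z_M$ and elements $m_a\in\mathbb Z_R$, and sends them to $z$.
3. Each agent $a$ receives $k_{a,j}+m_a$ from $y$ and $t_{a,j}+m_a$ from $z$. Their difference is $s_a(J)$, where $J=j+r$.

Apart from the independent randomness of the channels, the view of $a$ is a function of $s_a(J)$ and the following data:

* $(r,k,k_{x,j}+m_x)$ for $a=x$;
* $(k,j,m)$ for $a=y$;
* $(t,j,m)$ for $a=z$;
* $k_{a,j}+m_a$ for any other $a$.

In each case these data are independent of $J$. For $x$ they are independent of $j$, and for the other agents they are independent of $r$. So all indices that give $a$ the same card give him the same distribution of views. □

We can now put the pieces together.

**Theorem 14 (Threshold).** *In a 2-connected network, for every group $G$ and every $0<p<\theta(G)$, some sequential protocol attains the level $p$ for $G$. Consequently the threshold of $G$ is exactly $\theta(G)$.*

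*Proof.* Take the family of Lemma 12 and list its deals with multiplicities proportional to their weights. The agents run the protocol of Lemma 13 and then play their cards. This protocol is sequential and terminates. A member of $G$ is ripe from his marked step on, so at the end all members are ripe.

A ripe view $v$ of $a$ consists of his view of the dealing, followed by some number $k$ of records that his card determines. Given $v$, the deal is therefore distributed over the deals that visit the corresponding state, in proportion to their weights. When $a$ acquires $v$, everybody is an expert, and all members of $G$ are ripe exactly if the deal confirms the state. The balance is nonnegative, so this has probability at least $p$, and Lemma 7 applies.

The matching upper bound is Theorem 6. □

## 6 Two special networks

### 6.1 The complete graph

Theorem 14 does not attain $\theta(G)$ itself, and its protocol is far from economical. On the complete graph both points can be improved. For $g=2$ a final call between the two members attains the level $1$, so we assume $g\ge3$.

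**Theorem 15 (Exact Attainment).** *On the complete graph let $g\ge3$, and suppose that $G\ne\mathsf A$ or $n\ge9$. Then a sequential protocol with at most $8n$ calls attains the level $2/g$ for $G$.*

*Proof.* First one agent $x$ calls all the others in turn, twice over. This takes $2n-2$ calls and makes everybody an expert.

We say that $z$ *sets off* a pair $(u,u')$ if $z$ calls $u$, then $u$ calls $u'$, and then $u$ calls $z$. We say that $z$ *runs* a ring $R=(r_1,\dots,r_m)$, where $m\ge3$ and $z\notin R$, if he sets off the $m$ pairs $(r_i,r_{i+1})$, with indices modulo $m$, in a uniformly random order. A member of $R$ becomes ripe at the second of his two calls with his ring neighbours. Whichever order of these two calls he has seen, the second is the last call along the ring with probability $2/m$.

If $G\ne\mathsf A$, choose $x\notin G$ and let $x$ run a ring formed by $G$. After becoming ripe, an agent makes at most a return call that he can foresee, so Lemma 7 applies.

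Now let $G=\mathsf A$ and $n\ge9$. Put $p=2/n$ and $q=p/(1-p)$, and note that $q\le2p$. Divide the agents into pairs $(x,x')$, $(y_1,y_1')$, $(y_2,y_2')$ and a ring $R$ of size $n-6$. The members of a pair become ripe at their first call with each other after the initial phase.

Agent $x$ orders $y_1,y_2$ at random. For each $y$ in this order, $x$ calls $y$, then $y$ calls $y'$, carries out a privately drawn plan, and calls $x$. The plans are given below. Here $\bar y$ is the other one of $y_1,y_2$, the name of an agent means setting off his pair, and $R$ means running the ring.

| Plan | Probability | Actions, in order |
|---|---|---|
| 1 | $p$ | $R,\ \bar y,\ x$ |
| 2 | $q$ | $R,\ x$ |
| 3 | $2p-q$ | $R,\ x,\ \bar y$ |
| 4 | $1-3p$ | $x,\ \bar y,\ R$ |

Every plan sets off the pair of $x$ exactly once, so $x$ can tell this request from the concluding call. The total number of calls is at most $2n-2+2(3n-9)<8n$.

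Let $f$ and $s$ be the first and second agents in the order chosen by $x$. The last agents to ripen are determined by the plan of $f$. They are the pair of $x$ in plan 1, the pair of $s$ in plans 2 and 3, and two members of $R$ in plan 4. At his first ripe view, each agent assigns the following probability to being among them.

* For $x$ and $x'$ it is $p$.
* For a member of $R$ it is $(1-3p)\cdot2/(n-6)=p$.
* For $y_i'$ it is $\frac12\cdot2p=p$.
* If $y_i$ was first approached by $x$, then either $y_i=f$, or $y_i=s$ and $f$ chose plan 2. The probability is $q/(1+q)=p$.
* If $y_i$ was first approached by $\bar y_i$, then $y_i=s$ and $f$ did not choose plan 2. The probability is $(2p-q)/(1-q)=p$.

It remains to check the later ripe views. All agents are ripe once $x$ has called $s$ and $s$ has then called $s'$. Some later views can arise only from that moment on. These are the views of $x$ after his call to $s$, of $x'$ or $y_i'$ at a second call, of a member of $R$ in a second running of the ring, and of $y_i$ after he has concluded his own plan. For them the probability in Lemma 7 is $1$.

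Every other later view is certain to be reached, given the agent's first ripe view. So it carries no new information, and the probability remains at least $p$. □

### 6.2 The path with four agents

Let the calls be $ab$, $bc$ and $cd$, and let $G=\mathsf A$. Then $\theta(G)=1/2$. However, the middle call is the only link between the two halves, and it has to be the decisive call with a definite probability.

**Theorem 16 (Path).** *On the path with four agents, the threshold of the whole group is $\sqrt2-1$, and this level is attained.*

*Proof. Upper bound.* Suppose that a protocol attains the level $p$. Use the scheduler that prefers $ab$ calls to $cd$ calls and $cd$ calls to $bc$ calls, and that breaks ties between callers alphabetically. Define $\tau$ and $T_b,T_c$ as in Section 4, for $\phi=\mathit{Exp}$. They are finite in every run.

A *transcript* $h$ is the list of records of an initial segment of the $bc$ calls. In a run producing $h$, let $t_h$ be the time of its last call, or $0$ if $h$ is empty. The *period* of $h$ lasts from $t_h$ until just before the next $bc$ call, or until the end of the run. Within it, all $ab$ calls precede all $cd$ calls.

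Given $h$, the seeds of $a,b$ are independent of the seeds of $c,d$, and each half's views up to the end of the period depend only on its own seeds. This follows by induction on $h$, because each new record imposes separate conditions on the two halves. The caller is $b$ if $b$ is willing, and is $c$ if $b$ is not willing and $c$ is. Which of $A,B$ occur in the record is determined by the left half, and which of $C,D$ occur is determined by the right half.

Call $h$ *active* if $T_b$ or $T_c$ falls in its period in some run. Each run produces exactly one active transcript with no active proper prefix. Fix such an $h$. Then $T_b,T_c\ge t_h$ in all runs producing $h$.

We claim that $T_c=t_h$ in some such run. If $T_c$ falls in the period in some run, then by Lemma 5(1) we have $T_b\le T_c$ in some run through the same view of $c$. So in any case $T_b$ falls in the period in some run. By Lemma 5(1) again, $T_c\le T_b$ in some run through that view of $b$. Agent $c$ makes no call after $t_h$ and up to $T_b$, so $T_c=t_h$ in this run.

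The view of $c$ at that moment gives probability at least $p$ to $\tau=t_h$, and hence to $T_b=t_h$. By independence, $\Pr(T_b=t_h\mid h)\ge p$. Each view of $b$ with $T_b=t_h$ in turn gives probability at least $p$ to $\tau=t_h$. Therefore $\Pr(\tau=t_h\mid h)\ge p^2$. In particular $h$ is nonempty, since $\tau\ge1$.

So the $\tau$-th call is $bc$ with probability at least $p^2$. By Lemma 5(2), applied to $a$ and to $d$, it is $ab$ with probability at least $p$ and $cd$ with probability at least $p$. Hence $p^2+2p\le1$, that is, $p\le\sqrt2-1$.

*Lower bound.* Let $p=\sqrt2-1$. We write the caller first. Agent $c$ tosses a fair coin, and the protocol begins with
$$ab,\ bc,\ [cd\text{ if heads}],\ cb,\ bc,\ [cd\text{ if tails}],\ cb,\ ba .$$
Now everybody is an expert. Agent $b$ has learned the coin from the moment at which he received $D$, while the views of $a$ and $d$ do not depend on it.

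Each of $b$ and $c$ is privately *prompt* with probability $p$. The protocol continues with
$$[ba\text{ if $b$ is prompt}],\ bc,\ [cd\text{ if $c$ is prompt}],\ cb ,$$
and we refer to the last of these calls as central. The protocol ends as follows.

* On heads: $[ba$ if $b$ is not prompt$]$, $bc$, $[cd$ if $c$ is not prompt$]$.
* On tails: $[cd$ if $c$ is not prompt$]$, $cb$, $[ba$ if $b$ is not prompt$]$.

Agents $a$ and $d$ become ripe at their single call after the opening phase. Agent $b$ becomes ripe once both this call with $a$ and the central call have been made, and similarly for $c$.

The views of $b$ are independent of whether $c$ is prompt. If $c$ is prompt, then everybody is ripe as soon as $b$ is. So all ripe views of $b$ satisfy the condition of Lemma 7. Agent $a$ ripens last exactly if $b$ is not prompt and either $c$ is prompt or the coin shows tails. This has probability
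$$(1-p)\Big(p+\frac{1-p}2\Big)=\frac{1-p^2}2=p .$$
The arguments for $c$ and $d$ are symmetric. □

## 7 The case of random calls

Finally we return to the uniform system of Example 3, whose points and views are those of [2]. The agents now follow no plan at all. They still reach half of the optimal level quickly, but they cannot quickly go beyond it.

**Theorem 17 (Random Calls).** *Fix $0<\varepsilon<1$, and consider the uniform system with a group of size $g\ge2$.*

1. *If $p\le(1-\varepsilon)/g$ and $n$ is large enough in terms of $\varepsilon$, then $C_G^p\mathit{Exp}$ holds forever after a random number of calls with expectation $O(n\ln^4n)$.*
2. *If $p\ge(1+\varepsilon)/g$, then the first time $\tau$ at which $C_G^p\mathit{Exp}$ holds satisfies $\mathbb E\tau\ge\varepsilon\binom n2$.*

*Proof.* (1) We generate the calls by independent Poisson clocks of rate $1/(n-1)$, one for each pair. Each agent then takes part in calls at rate $1$. Let $k=\lceil\ln^4n\rceil$. An agent becomes ripe at his $k$-th call after the call that made him an expert. All asymptotic estimates below are uniform in $G$.

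Fix $a\in G$. Condition on the history up to the call that makes $a$ an expert, and on the sequence of his later partners. This determines all his ripe views. Measure time from that call, in which his partner also became an expert. Let

* $D$ be the time needed for this partner's secrets to reach all agents other than $a$ through calls not involving $a$;
* $M$ be the further time until every member of $G\setminus\{a\}$ has made $k$ more calls not involving $a$;
* $\Gamma_j$ be the time of the $j$-th subsequent call of $a$.

The variables $D$, $M$ and $\Gamma_k$ are independent, and their distributions do not depend on the conditioning. At time $D+M$ everybody is an expert and all other members of $G$ are ripe. By Lemma 7 it suffices to show that
$$\Pr(D+M\le\Gamma_k)\ge(1-o(1))/g .$$

Put $m=n-1$. The variable $D$ is a sum of independent exponential variables with rates $\rho_i=i(m-i)/m\ge\frac12$, for $1\le i<m$. Using $(1-x)^{-1}\le e^{2x}$ for $0\le x\le\frac12$, we get
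$$\mathbb E e^{D/4}\le\exp\Big(\sum_i\frac1{2\rho_i}\Big)=\exp\Big(\sum_{i<m}\frac1i\Big)\le3n. \tag{3}$$
So $D\le\Delta:=12\ln n$ with probability $1-O(n^{-2})$.

To estimate $M$, start the process afresh. By symmetry, with probability at least $1/g$ every member of $G$ has made $k+3$ calls by time $\Gamma_{k+3}$. The probability that some agent occurs four times among the first $k+3$ partners of $a$ is $O(k^4/n^3)$. Hence
$$\Pr(M\le\Gamma_{k+3})\ge1/g-o(n^{-2}).$$

Let $f_j$ be the density of $\Gamma_j$, and put $t^*=k+k^{2/3}$. The Chernoff bound gives $\Pr(\Gamma_{k+3}>t^*)=e^{-\Omega(k^{1/3})}=o(n^{-2})$. The ratio
$$\frac{f_k(t+\Delta)}{f_{k+3}(t)}=e^{-\Delta}\Big(1+\frac\Delta t\Big)^{k-1}\frac{k(k+1)(k+2)}{t^3}$$
decreases in $t$. At $t^*$ it tends to $1$, because $\Delta k^{-1/3}\to0$ and $\Delta^2/k\to0$. Therefore
$$\Pr(M+\Delta\le\Gamma_k)\ge(1-o(1))\int_0^{t^*}\Pr(M\le t)f_{k+3}(t)\,dt\ge\frac{1-o(1)}g .$$
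Together with the bound on $D$, this gives the required estimate.

The calculation in (3) also applies to the spread of each secret among all $n$ agents. So everybody is an expert after expected time $O(\ln n)$. Since $\mathbb Ee^{\Gamma_k/2}=2^k$, everybody has made $k$ more calls after a further expected time $O(k)$. Calls occur at total rate $n/2$, which gives the bound $O(nk)$.

(2) We may assume that $\tau$ is finite almost surely. By Lemma 5(2), the number of members $a\in G$ with $T_a=\tau$ is at most two and has expectation at least $1+\varepsilon$. So it equals two with probability at least $\varepsilon$.

For this to happen with $\tau=t$, exactly two members must satisfy $T_a\ge t$. The first $t-1$ calls determine this pair, and the $t$-th call must be between its two members. Hence
$$\varepsilon\le\sum_{t\ge1}\Pr(\tau\ge t)\binom n2^{-1}=\mathbb E\tau\cdot\binom n2^{-1}.\qquad\square$$

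## 8 Conclusions

The divide between two and three agents in the logic of gossips is the case $p=1$ of a quantitative law. On 2-connected networks, the threshold for common belief is the reciprocal of the fractional number of calls needed to cover the group. Private coins and the exchange of secrets suffice to approach it under every scheduler. No additional message content, shared randomness or help from the scheduler can exceed it.

Several questions remain. We do not know the threshold for general networks with cut vertices, and Theorem 16 shows that it need not be rational. We also do not know for which 2-connected networks the level $\theta(G)$ itself is attained, or how many calls are needed to approach it. Finally, Theorem 17 leaves open which levels between $1/g$ and $2/g$ the uniform system eventually reaches.
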